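# A short proof of the generic independence of higher-order singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hackbusch, Kressner, and Uschmajew proved that, for almost every real $n\times\cdots\times n$ tensor of order $d\ge 3$ and size $n\ge 2$, the higher-order singular values can be perturbed arbitrarily as long as their Euclidean norms remain equal. Their proof rests on a rank computation in five cases, two of which are settled by evaluating determinants. We replace this computation by a single comparison of coefficients for the tensor with entries $\min(i_1,\dots,i_d)$, valid for all $d\ge3$ and $n\ge2$ at once. A variant of the argument covers unequal mode sizes for $d\ge3$, provided that each size is at least two and at most the product of the others.

**Keywords:** Tensors · higher-order singular values · Gram matrices

## 1 Introduction

A tensor of order $d$ has $d$ principal matricizations, and their singular values govern its approximability in the Tucker format. Hackbusch and Uschmajew [6] asked which combinations of these singular values occur, and conjectured that they are generically locally independent when $d\ge3$. Hackbusch, Kressner, and Uschmajew [5] proved this for identical mode sizes. In this note we give a shorter, self-contained proof, and we extend it to the compatible unequal mode sizes $n_j\ge2$, for which [5] gives numerical evidence.

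We keep the framework of [5, 6], which reduces the problem to finding one tensor at which the Gram matrices of the matricizations have a surjective derivative. This last step is the bulk of the proof in [5]. It is carried out there by a $7\times7$ determinant, a $16\times16$ determinant, and an explicit construction of preimages that distinguishes three further cases. We show instead that the adjoint of the derivative is injective. For a tensor that is diagonal in a *non-orthogonal* basis, this takes a few lines.

The ingredients have been used before for complex tensors, where the feasibility question is the quantum marginal problem; see [7]. Passing to the adjoint is the standard way of relating the rank of a moment map to a stabilizer [4]. Our comparison of coefficients is the infinitesimal form of the known description of the symmetries of a diagonal tensor; see [1, Prop. 4.1] and [8, Lemma 3]. Generic complex tensors with $d\ge3$ equal mode sizes have a discrete group of local unitary symmetries, up to scalars [2], and for $d=3$ their feasible set is full-dimensional [1, Cor. 8.6]. Closest to our work is a lemma of Vergne and Walter [9, Lemma A.1], which gives an $a\times b\times c$ tensor with only scalar local unitary symmetries whenever $1<a\le b\le c\le ab$. Their example is built from real vectors, so the case $d=3$ of our theorems should be regarded as implicit in it. Section 4 shares with it the idea that a symmetry must respect the singular subspaces of one matricization. Our contribution is the choice of test tensors, which makes the verification short and uniform in $d$. None of the results just cited is used in the proofs.

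### 1.1 Notation

We follow the notation of [5]. For $\mathbf X\in\mathbb R^{n_1\times\cdots\times n_d}$ and $n_j^c=\prod_{i\ne j}n_i$, we write

- $M^{(j)}_{\mathbf X}\in\mathbb R^{n_j\times n_j^c}$ for the $j$th matricization, whose rows are the vectorized slices in mode $j$;
- $G^{(j)}_{\mathbf X}=M^{(j)}_{\mathbf X}(M^{(j)}_{\mathbf X})^T$ for its Gram matrix;
- $\sigma^{(j)}_{\mathbf X}\in\mathbb R^{n_j}$ for the square roots of the eigenvalues of $G^{(j)}_{\mathbf X}$ in decreasing order, and $\Sigma_{\mathbf X}=(\sigma^{(1)}_{\mathbf X},\dots,\sigma^{(d)}_{\mathbf X})$;
- $\mathscr S$ for the set of tensors of Frobenius norm one;
- $\mathfrak S$ for the product of the unit spheres of $\mathbb R^{n_1},\dots,\mathbb R^{n_d}$;
- $A\cdot_j\mathbf X$ for the tensor whose $j$th matricization is $AM^{(j)}_{\mathbf X}$. On an elementary tensor, this applies $A$ to the $j$th factor.

All inner products are Euclidean (Frobenius). A matrix is called *scalar* if it is a multiple of the identity.

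## 2 Problem statement

If $\mathbf X\in\mathscr S$, then $\Sigma_{\mathbf X}\in\mathfrak S$. The question is whether any further constraint is present near $\Sigma_{\mathbf X}$.

**Definition 2.1.** *The feasible set $\mathfrak F\subseteq\mathfrak S$ consists of the tuples $\Sigma_{\mathbf X}$ with $\mathbf X\in\mathscr S$, and of all tuples obtained from them by reordering the entries within each of the $d$ vectors.*

Below, "almost all" refers to the surface measure on $\mathscr S$, and "interior" is relative to $\mathfrak S$.

**Conjecture 2.2** ([6, Conjecture 3.5]). *If $d\ge3$ and $n_j\le n_j^c$ for all $j$, then $\Sigma_{\mathbf X}$ is an interior point of $\mathfrak F$ for almost all $\mathbf X\in\mathscr S$.*

Our main purpose is to reprove the following result.

**Theorem 2.3** ([5, Theorem 2.4]). *Conjecture 2.2 holds if $d\ge3$ and $n_1=\dots=n_d=n\ge2$.*

With one more lemma, we obtain an extension.

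**Theorem 2.4.** *Conjecture 2.2 holds if $d\ge3$ and $2\le n_j\le n_j^c$ for all $j$.*

The assumption $n_j\ge2$ cannot simply be dropped. For $n\ge2$, the format $n\times n\times1$ satisfies $n_j\le n_j^c$, but it forces $\sigma^{(1)}_{\mathbf X}=\sigma^{(2)}_{\mathbf X}$.

### 2.1 A sufficient condition

Let $\mathscr P$ be the linear space of tuples $A=(A_1,\dots,A_d)$ of real symmetric $n_j\times n_j$ matrices with equal traces. Since $\operatorname{tr}G^{(j)}_{\mathbf X}=\|\mathbf X\|_F^2$, we have a polynomial map

$$\Phi:\mathbb R^{n_1\times\cdots\times n_d}\to\mathscr P,\qquad \mathbf X\mapsto(G^{(1)}_{\mathbf X},\dots,G^{(d)}_{\mathbf X}).$$

We call a nonzero tensor $\mathbf X$ *rigid* if the equation

$$A_1\cdot_1\mathbf X+\dots+A_d\cdot_d\mathbf X=0\tag{2.1}$$

for real symmetric matrices $A_j$ forces every $A_j$ to be scalar. The following is the reduction of [5, Sec. 2], stated in dual form.

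**Proposition 2.5.** *Suppose that $\mathbb R^{n_1\times\cdots\times n_d}$ contains a rigid tensor $\mathbf X_0$. Then, for almost all $\mathbf X\in\mathscr S$, the derivative $\Phi'(\mathbf X)$ maps onto $\mathscr P$ and $\Sigma_{\mathbf X}$ is an interior point of $\mathfrak F$.*

*Proof.* For $A\in\mathscr P$, let $T_{\mathbf X}A$ denote the left-hand side of (2.1). Differentiating $\langle A,\Phi(\mathbf X)\rangle=\sum_j\langle A_jM^{(j)}_{\mathbf X},M^{(j)}_{\mathbf X}\rangle$ gives

$$\langle A,\Phi'(\mathbf X)[\mathbf H]\rangle=2\langle T_{\mathbf X}A,\mathbf H\rangle .$$

Hence $\Phi'(\mathbf X)$ is onto exactly when $T_{\mathbf X}$ is injective, that is, when the homogeneous polynomial $p(\mathbf X)=\det(T_{\mathbf X}^*T_{\mathbf X})$ does not vanish.

If $T_{\mathbf X_0}A=0$, then rigidity gives $A_j=c_jI$ with $\sum_jc_j=0$. The traces $n_jc_j$ are equal, so all $c_j$ are zero. Thus $p(\mathbf X_0)\ne0$. The zero set of $p$ is therefore a cone of Lebesgue measure zero, and it meets $\mathscr S$ in a set of surface measure zero.

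Now let $\mathbf X\in\mathscr S$ with $p(\mathbf X)\ne0$. By the submersion theorem, the image of $\Phi$ contains a neighborhood of $\Phi(\mathbf X)$ in $\mathscr P$. In particular, $G^{(j)}_{\mathbf X}-\varepsilon I/n_j$ is a Gram matrix for small $\varepsilon>0$, so all entries of $\Sigma_{\mathbf X}$ are positive. Write $G^{(j)}_{\mathbf X}=U_j\operatorname{diag}(\sigma^{(j)}_{\mathbf X})^2U_j^T$ with $U_j$ orthogonal. If $(s^{(1)},\dots,s^{(d)})\in\mathfrak S$ is close enough to $\Sigma_{\mathbf X}$, then its entries are positive, and the trace-one matrices $U_j\operatorname{diag}(s^{(j)})^2U_j^T$ form a tuple in that neighborhood. This tuple equals $\Phi(\mathbf Y)$ for some $\mathbf Y$. Then $\mathbf Y\in\mathscr S$, and $\sigma^{(j)}_{\mathbf Y}=s^{(j)}$ up to order. $\square$

## 3 Proof of Theorem 2.3 (identical mode sizes)

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. The vectors $v_k=e_k+\dots+e_n$, $k=1,\dots,n$, form a basis in which no two vectors are orthogonal. Put

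$$\mathbf X_0=\sum_{k=1}^n v_k\otimes\cdots\otimes v_k,\qquad\text{that is,}\qquad \mathbf X_0(i_1,\dots,i_d)=\min(i_1,\dots,i_d).$$

By Proposition 2.5, it suffices to prove the following.

**Lemma 3.1.** *For $d\ge3$ and $n\ge2$, the tensor $\mathbf X_0$ is rigid.*

*Proof.* Let symmetric matrices $A_1,\dots,A_d$ satisfy (2.1) for $\mathbf X_0$, and write $A_jv_k=\sum_\ell a^{(j)}_{\ell k}v_\ell$. Then

$$\sum_{j,k,\ell}a^{(j)}_{\ell k}\;v_k\otimes\cdots\otimes\underbrace{v_\ell}_{\text{position }j}\otimes\cdots\otimes v_k=0 .$$

The products $v_{k_1}\otimes\cdots\otimes v_{k_d}$ are linearly independent. For $\ell\ne k$, the displayed product occurs in the sum only once: since $d\ge3$, it determines $k$ as the repeated index, and hence also $\ell$ and $j$. So $a^{(j)}_{\ell k}=0$ for $\ell\ne k$, and every $v_k$ is an eigenvector of $A_j$.

Eigenvectors of a symmetric matrix for different eigenvalues are orthogonal. Therefore $v_1,\dots,v_n$ all belong to the same eigenvalue, and $A_j$ is scalar. $\square$

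This proves Theorem 2.3.

**Remark 1.** Any basis without an orthogonal pair would serve equally well. The standard basis does not: the diagonal tensor $\sum_ke_k\otimes\cdots\otimes e_k$ satisfies (2.1) with $(D,-D,0,\dots,0)$ for every diagonal matrix $D$.

## 4 Proof of Theorem 2.4 (unequal mode sizes)

Order the modes so that $2\le n_1\le\dots\le n_d$, and set $r=n_{d-1}$. We view the rows of $M^{(d)}_{\mathbf X}$ as elements of $W=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_{d-1}}$. Symmetric matrices $A_1,\dots,A_{d-1}$ define a symmetric operator

$$L:W\to W,\qquad Lw=A_1\cdot_1w+\dots+A_{d-1}\cdot_{d-1}w .$$

For $k=1,\dots,r$ and $j<d$, put

$$v_k^{(j)}=(1,k,\dots,k^{n_j-1})^T,\qquad w_k=v_k^{(1)}\otimes\cdots\otimes v_k^{(d-1)} .$$

For fixed $j$, the Vandermonde vectors $v_1^{(j)},\dots,v_r^{(j)}$ span $\mathbb R^{n_j}$, and no two of them are parallel or orthogonal.

**Lemma 4.1.** *If $L$ maps $\operatorname{span}\{w_1,\dots,w_r\}$ into itself, then $A_1,\dots,A_{d-1}$ are scalar.*

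*Proof.* Write $w_k=u_k\otimes y_k$ with $y_k=v_k^{(d-1)}$. The $y_k$ form a basis of $\mathbb R^r$. Because $d\ge3$, each $u_k$ contains the factor $v_k^{(1)}$, so no two of the $u_k$ are parallel.

Fix $k$, and write $Lw_k=\sum_\ell c_\ell\,u_\ell\otimes y_\ell$ and $A_{d-1}y_k=\sum_\ell a_\ell y_\ell$. For $\ell\ne k$, comparing the coefficients of $y_\ell$ in $Lw_k$ gives $a_\ell u_k=c_\ell u_\ell$, and so $c_\ell=0$. Thus $Lw_k=c_kw_k$.

Fix $j<d$ and contract this equation with $v_k^{(i)}$ in every mode $i\ne j$. The $j$th term of $Lw_k$ becomes a positive multiple of $A_jv_k^{(j)}$, and all other terms on both sides become multiples of $v_k^{(j)}$. Hence every $v_k^{(j)}$ is an eigenvector of $A_j$. As in Lemma 3.1, it follows that $A_j$ is scalar. $\square$

*Proof of Theorem 2.4.* For a tensor $\mathbf X$, abbreviate $M=M^{(d)}_{\mathbf X}$ and $R=M^TM$, and consider two conditions:

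(a) $M$ has full row rank;

(b) the linear map $(A_1,\dots,A_{d-1})\mapsto LR-RL$ is injective on tuples of trace-free symmetric matrices.

Each condition says that a Gram determinant, which is a polynomial in $\mathbf X$, does not vanish. Condition (a) holds for some tensor because $n_d\le n_d^c$. Condition (b) holds when $M$ consists of the rows $w_1,\dots,w_r$ and $n_d-r$ zero rows. Indeed, if $L$ commutes with $R$, then it preserves the range of $R$, which is $\operatorname{span}\{w_1,\dots,w_r\}$. By Lemma 4.1 the $A_j$ are then scalar, and being trace-free they vanish. Since a product of nonzero polynomials is nonzero, some tensor $\mathbf X$ satisfies both (a) and (b).

We claim that this tensor is rigid. The $d$th matricization of (2.1) reads

$$ML+A_dM=0 .$$

Hence $RL=-M^TA_dM$ is symmetric, which means that $RL=LR$. Replacing $A_1,\dots,A_{d-1}$ by their trace-free parts changes $L$ only by a multiple of the identity, so (b) shows that these matrices are scalar. Then $L=cI$ and $(A_d+cI)M=0$, and (a) gives $A_d=-cI$. Proposition 2.5 completes the proof. $\square$

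## 5 Conclusions and open problems

For identical mode sizes $n\ge2$ and $d\ge3$, the generic local independence of higher-order singular values comes down to two facts. A solution of (2.1) for a tensor that is diagonal in some basis has the basis vectors as eigenvectors, and a symmetric matrix with a pairwise non-orthogonal eigenbasis is scalar. The same mechanism handles all formats with $d\ge3$ and $2\le n_j\le n_j^c$. In these formats we also obtain the generic surjectivity of $\Phi'$, which is the rank hypothesis in the convergence theorem for the Newton method in [5, Theorem 5.1].

The argument is local and does not describe the boundary of $\mathfrak F$; see [3] for inequalities between the largest singular values. It would also be useful to bound the smallest singular value of $T_{\mathbf X}$ from below for random tensors, since this quantity controls the size of the perturbations for which the Newton method is guaranteed to converge.
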